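# Differentially Private Clustering of Sparse Data without Multiplicative Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private $k$-means and $k$-median clustering of $n$ points in the unit ball of $\mathbb{R}^d$, each with at most $s$ nonzero entries. For $k\ge2$, the known guarantees with additive error polylogarithmic in $d$ and $n$ all lose a factor in front of $\mathsf{OPT}$. We show that privacy does not require this loss. For both objectives we give $\epsilon$-differentially private algorithms, running in exponential time, with expected loss $\mathsf{OPT}+O\big(ks(\log(ed/s)+\log^3 2k)/\epsilon\big)$. The additive term does not depend on $n$. When $\log^3 2k$ is small compared with $\log(ed/s)$, it is optimal up to a constant, even among algorithms allowed any approximation factor. We also bound the error on arbitrary domains by their Gaussian width. In particular, a domain of $N$ points in a Hilbert space admits loss $\mathsf{OPT}+O(k\log N\log n/\epsilon)$ with unrestricted centers. Finally, approximate sparsity separates the two objectives. On every $\ell_q$ ball with $0<q\le1$, the $k$-means guarantee persists, while $2$-median requires excess loss $n^{\Omega(q)}$.

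## 1. Introduction

Sensitive records such as purchases, documents and diagnoses are often sparse vectors of very high dimension. An algorithm that clusters them under differential privacy (Dwork et al., 2006) should have error governed by the sparsity, with little dependence on the dimension.

Formally, given a dataset $X$ of at most $n$ points in the unit ball of $\mathbb{R}^d$, we privately seek centers $C=(c_1,\dots,c_k)$ with small loss

$$\mathcal L_X(C)=\sum_{x\in X}f_x(C),\qquad f_x(C)=\min_j\|x-c_j\|^z. \tag{1}$$

Here $z=2$ for $k$-means and $z=1$ for $k$-median. Guarantees take the form $\alpha\cdot\mathsf{OPT}+\beta$, where $\mathsf{OPT}$ is the minimum over all centers in $\mathbb{R}^d$.

Balcan et al. (2017) showed that for $k$-means on $s$-sparse points, $\beta$ can be logarithmic in $d$. Their method gives up multiplicative accuracy to achieve this. The mean of sparse points can be dense, so they truncate it to about $s/\eta$ coordinates and charge the discarded part to a factor $1/(1-\eta)$. This loss is separate from the one incurred for computational reasons. For dense data, unlimited computation achieves $\alpha=1$ with $\beta=O(kd\log n/\epsilon)$ (Feldman et al., 2009). For sparse data, absorbing the sparsification loss into $\beta$ makes $\beta$ grow like $\sqrt n$.

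This leaves a basic question: *does privacy force a multiplicative loss if $\beta$ is to be small in both $d$ and $n$?* The question matters especially for sparse data. Such points are often nearly orthogonal, so the best clustering may improve on a single center at the origin by only a small fraction of the loss. A factor $1+\eta$ can then erase the whole benefit of clustering. To our knowledge, the answer was known only for $1$-means, which is mean estimation (see Table 1).

*Table 1. Guarantees under $\epsilon$-differential privacy for $s$-sparse points in the unit ball. Here $\kappa=s\log(ed/s)$, and $\tilde O$ hides powers of $\log n$.*

| Reference | Loss | $\alpha$ | $\beta$ | Polynomial time |
|---|---|---|---|---|
| Feldman et al. (2009) | Both | $1$ | $\tilde O(kd/\epsilon)$ | N |
| Balcan et al. (2017) | $k$-means | $O(\log^3n)$ | $\mathsf{poly}(k,s,\log d,\log n)/\epsilon$ | Y |
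| Ghazi et al. (2020) | Both | $1+\eta$ | $\tilde O_\eta((kd+k^2)/\epsilon)$ | For fixed $k$ |
| Sparsification (Section 2) | $k$-means | $1+\eta$ | $\tilde O(k\kappa/(\eta\epsilon))$ | N |
| Sparsification (Section 2) | $k$-means | $1$ | $\tilde O(\sqrt{nk\kappa/\epsilon})$ | N |
| Nikolov (2023) | $1$-means | $1$ | $O(\kappa/\epsilon)$ | Y |
| This paper | Both | $1$ | $O(k(\kappa+s\log^32k)/\epsilon)$ | N |
| This paper | Both | $1$ | $O(k\kappa\log(ed/s)/\epsilon)$ | N |

### 1.1. Our Contributions

- We achieve $\alpha=1$ on sparse data for both objectives, with $\beta$ independent of $n$ (see Theorems 4 and 5). For $k$ up to $\exp(c\log^{1/3}(ed/s))$ and $d/s$ large, the optimal $\beta$ is $\Theta(ks\log(ed/s)/\epsilon)$ *for every* $\alpha\ge1$ (see Corollary 2). In this range, allowing a multiplicative loss improves $\beta$ by at most a constant factor.
- On any domain of Gaussian width $W$, we achieve $k$-means loss $\mathsf{OPT}+O(kW^2/\epsilon)$ up to one logarithmic factor. The same holds for $k$-median if $W$ also bounds the width of the set of directions between domain points (see Theorem 3). This covers low-rank matrices and kernel clustering over a finite universe.
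- We show that approximate sparsity suffices for $k$-means but not for $k$-median. On an $\ell_q$ ball, $2$-median has excess loss polynomial in $n$, however small $q>0$ is (see Theorem 7).

These results concern the cost of privacy, and our algorithms take exponential time. For $k$-means, polynomial time is impossible unless $\mathsf{NP}\subseteq\mathsf{BPP}$: duplicating points makes our additive term negligible, and the problem is APX-hard on $2$-sparse inputs (Awasthi et al., 2015).

### 1.2. Our Techniques

We minimize a randomly perturbed loss over a fixed, very fine candidate set. The work lies in designing the perturbation.

**Short Codes for Dense Centers:** It takes about $W^2/r^2$ bits to locate a point of the convex hull of the domain within distance $r$. We show that about $W^2/r$ bits determine its loss on every point of the domain to within $r$. A choice that affects each individual's loss by at most $r$ can be made privately at a cost of about $r/\epsilon$ per bit. The factors of $r$ cancel, so fine scales cost no more than coarse ones, and centers need not be truncated.

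**Coordinatewise Noise:** The argument above divides the privacy budget among logarithmically many scales. For sparse data we avoid this by giving each coordinate its own perturbation, which adapts to the largest entry of any center in that coordinate. Only $O(\log k)$ scales then compete for that coordinate's budget.

## 2. Related Work

The approximation factor of Balcan et al. (2017) was reduced to a constant by Kaplan & Stemmer (2018), and to nearly the best non-private factor by Ghazi et al. (2020). Dupré la Tour et al. (2024) give a unified treatment. These additive errors are polynomial in $d$, as are the bounds for the private geometric median (Haghifam et al., 2024). Gupta et al. (2010) obtain error logarithmic in the size of a finite space, but require the centers to lie in that space. For mean estimation, the projection mechanism (Nikolov et al., 2013) led to excess loss $O(W^2/\epsilon)$ (Nikolov, 2023) and to nearly tight bounds on sparse data (Ghazi et al., 2024). Theorem 3 extends Nikolov's bound, up to a logarithm, to all $k$.

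The strongest baseline we know for $k\ge2$ combines standard tools. Every cluster contains $\lceil1/\eta\rceil$ points, with repetition, whose average is a $(1+\eta)$-optimal mean (Inaba et al., 1994). The exponential mechanism over averages of net points gives the first sparsification row of Table 1. Optimizing $\eta$ using $\mathsf{OPT}\le n$ gives the second.

Several of our ingredients have precedents. The noise-shifting proof of Theorem 1 follows Neel et al. (2019; 2020), and Definition 2 is essentially the approximability condition of Wang et al. (2022) from online learning. Chaining has been used for private query release (Błasiok et al., 2019) and for clustering coresets (Cohen-Addad et al., 2022). Lemma 2 is a pointwise form of the multiplicativity of entropy numbers (Carl & Stephani, 1990). Recentering at a nearest point, as in Lemma 3, is familiar from terminal embeddings (Mahabadi et al., 2018). The size coordinate in Lemma 4 resembles the noisy threshold of the sparse vector technique (Dwork & Roth, 2014).

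## 3. Preliminaries

**Notation:** We write $A\lesssim B$ for $A=O(B)$ with an absolute constant, $\|\cdot\|$ for the Euclidean norm, and $v[i]$ for an entry of $v$. Logarithms are natural unless marked. For $1\le s\le d$, let $\kappa=s\log(ed/s)$ and

$$S_s=\{x:\|x\|_0\le s,\ \|x\|\le1\}\ \subseteq\ K_s=\{x:\|x\|_1\le\sqrt s,\ \|x\|\le1\}.$$

For a bounded set $A$, let $\|v\|_A=\sup_{a\in A}|\langle a,v\rangle|$. The Gaussian width of $A$ is $w(A)=\mathbb E\|g\|_A$ with $g\sim\mathcal N(0,I)$, and it equals $w(\operatorname{conv}A)$. The set $U(A)$ consists of $0$ and all $(x-y)/\|x-y\|$ with $x\ne y$ in $A$.

**Standard Facts:** We use the following results (Ledoux & Talagrand, 1991; Talagrand, 2014; Vershynin, 2018).

- **(F1)** We have $w(K_s)\lesssim\sqrt\kappa$, and $w(A)\lesssim\sqrt{\log2|A|}$ for finite $A$ in the unit ball. For $l\ge1$, the set $S_s$ has a $2^{-l}$-net of size $e^{O(\kappa l)}$, and the unit ball has one of size $e^{O(dl)}$. Also, $S_s$ contains $e^{\Omega(\kappa)}$ points at pairwise distance at least $1/2$.
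- **(F2) Sudakov's inequality and its dual.** A bounded set $A$ is covered by $e^{O(w(A)^2/r^2)}$ Euclidean balls of radius $r$. The Euclidean unit ball is covered by $e^{O(w(A)^2/r^2)}$ sets of $\|\cdot\|_A$-diameter at most $r$.
- **(F3) The majorizing measure theorem.** A finite set $A$ has subsets $A_0,A_1,\dots$ with $|A_m|\le2^{2^m}$ such that $\sum_m2^{m/2}\operatorname{dist}(c,A_m)\lesssim w(A)$ for every $c\in A$.

**Problem Setup:** A *domain* $\mathcal X$ is a public compact subset of the unit ball. A dataset is a multiset of at most $n$ points of $\mathcal X$. Throughout, $0<\epsilon\le1$.

**Definition 1** ($\epsilon$-Differential Privacy). *An algorithm $\mathcal M$ is $\epsilon$-differentially private if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]$ for every event $E$, whenever $X'$ is obtained from $X$ by adding or removing one point.*

**Problem 1** (Private Clustering without Multiplicative Loss). *The excess loss of $\mathcal M$ is the supremum over datasets of $\mathbb E\,\mathcal L_X(\mathcal M(X))-\mathsf{OPT}(X)$. How small can it be for an $\epsilon$-differentially private algorithm on $S_s$, or on a general domain?*

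Projecting centers onto a closed convex set containing the data cannot increase the loss. We may therefore look for centers in any such set.

## 4. Private Selection from a Candidate Set

In this section we give a selection routine for a finite, data-independent set $T$ of $k$-tuples of centers. Its error does not depend directly on $|T|$.

### 4.1. Selection with a Mask

**Definition 2** (Mask). *A map $a:T\to\mathbb R^V$, with $V$ finite, masks a function $\rho:T\times T\to[0,\infty)$ if for every $C\in T$ there is a vector $u$ with $\|u\|_1\le1$ and*

$$\langle u,a(C')-a(C)\rangle\ge\rho(C,C')\quad\text{for all }C'\in T.$$

*The price of $a$ is $G(a)=\mathbb E\max_{C\in T}|\langle\xi,a(C)\rangle|$, where $\xi$ has independent $\mathsf{Lap}(1)$ entries.*

If $a$ masks $\rho$ and $a'$ masks $\rho'$, then $(2a,2a')$ masks $\rho+\rho'$ at price at most $2G(a)+2G(a')$.

> **Algorithm 1** `masked_select`$(X,T,a,\epsilon)$.
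>
> **input** Dataset $X$, ordered finite set $T$, map $a:T\to\mathbb R^V$, parameter $\epsilon$.
>
> Sample $\xi\sim\mathsf{Lap}(1)^V$.
>
> **output** The first $C\in T$ minimizing $\mathcal L_X(C)+\langle\xi,a(C)\rangle/\epsilon$.

**Theorem 1.** *If $a$ masks $|f_x(C)-f_x(C')|$ for each $x\in\mathcal X$, then Algorithm 1 is $\epsilon$-differentially private.*

*Proof.* Let $X$ and $X'$ differ in $x$. Fix $C$, and let $u$ be the vector given by Definition 2 for $x$ and $C$. Replacing $(X,\xi)$ by $(X',\xi+\epsilon u)$ changes the perturbed objective of any $C'$, relative to that of $C$, by

$$\pm\big(f_x(C')-f_x(C)\big)+\langle u,a(C')-a(C)\rangle\ge0.$$

So if $C$ was the first minimizer, it remains so. The shift by $\epsilon u$ changes the density of $\xi$ by a factor of at most $e^\epsilon$. □

**Theorem 2.** *The expected loss of Algorithm 1 is at most $\min_{C\in T}\mathcal L_X(C)+2G(a)/\epsilon$.*

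*Proof.* Compare the perturbed objective at the output with that at a minimizer of $\mathcal L_X$ over $T$. Each perturbation is at most $\max_C|\langle\xi,a(C)\rangle|/\epsilon$ in absolute value. □

### 4.2. Constructing Masks from Codes

**Definition 3** (Code). *A code on a finite set assigns a word to each element. The words $v$ have lengths $\ell(v)$ with $\sum_ve^{-\ell(v)}\le1$. The code has resolution $r$ for $\rho$ if $\rho\le r$ on every pair of elements with the same word.*

Lengths add when codes are concatenated, even if the second code depends on the first word.

Suppose that the coordinates $v\in V$ have lengths with $\sum_ve^{-\ell(v)}\le1$, and let $Z=\max_v(|\xi[v]|-\ell(v))_+$. A union bound gives $\Pr[Z>\tau]\le e^{-\tau}$ for $\tau\ge0$. Every nonnegative vector $b\in\mathbb R^V$ satisfies

$$|\langle\xi,b\rangle|\le\sum_vb[v]\,\ell(v)+Z\|b\|_1. \tag{2}$$

To divide the privacy budget among scales, we choose an integer $J\ge1$ and define weights by $1/\omega_l=2^{-l/4}+\mathbf 1[l<J]/J$ for $l\ge0$. Then

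$$\sum_l\frac1{\omega_l}\le8,\qquad\omega_l\le2^{l/4}\ \text{ for all }l,\qquad\omega_l\le J\ \text{ for }l<J. \tag{3}$$

**Lemma 1.** *Suppose that every positive value of $\rho$ lies in $(B2^{-l^*},B]$. For $1\le l\le l^*$, let $\pi_l$ be a code on $T$ with resolution $B2^{-l}$ for $\rho$, in which $C$ has length $\ell_l(C)$. Then $\rho$ has a mask of price*

$$O\Big(B\max_C\sum_{l=1}^{l^*}\omega_l2^{-l}\big(\ell_l(C)+l\big)\Big).$$

*Proof.* Set $a(C)[l,v]=16B\omega_l2^{-l}\mathbf 1[\pi_l(C)=v]$. Given $C$, let $u$ equal $-1/(8\omega_l)$ at each coordinate $(l,\pi_l(C))$ and zero elsewhere. Then $\|u\|_1\le1$, and

$$\langle u,a(C')-a(C)\rangle=2B\sum_{l:\,\pi_l(C')\ne\pi_l(C)}2^{-l}.$$

If $\rho(C,C')>0$, some $1\le l\le l^*$ has $B2^{-l}<\rho(C,C')\le2B2^{-l}$. The words differ at this level, so $a$ masks $\rho$. To bound the price, give coordinate $(l,v)$ length $\ell(v)+l$, and apply (2) with $\mathbb EZ\le1$. □

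Since $T$ is finite, a suitable $l^*$ exists whenever $\rho\le B$.

## 5. From Private Selection to Private Clustering

Each of our algorithms runs Algorithm 1 on $T=\mathcal C^k$, where $\mathcal C$ is a fine net of possible centers. By Theorems 1 and 2, it remains to construct masks of small price.

### 5.1. Short Codes for Centers

We first encode the inner products of a center with a given set of vectors.

**Lemma 2.** *Let $\mathcal C$ be a finite subset of the unit ball and let $W\ge1$. There are numbers $\lambda_l(c)\ge1$, for $l\ge1$ and $c\in\mathcal C$, with*

$$\sum_{l\ge1}2^{-l}\lambda_l(c)\lesssim1+W\,w(\mathcal C)\qquad\text{for every }c\in\mathcal C,$$

*such that the following holds. For every $l$ and every set $U$ with $w(U)\le W$, there is a code on $\mathcal C$ with resolution $2^{-l}$ for $\|c-c'\|_U$, in which $c$ has length $O(\lambda_l(c))$.*

*Proof.* Take sets $A_m\subseteq\mathcal C$ from (F3), and write $\delta_m=\operatorname{dist}(c,A_m)$. Let $m_l$ be the least $m$ with $\delta_m\le2^{-l}2^{m/2}/W$, and put $\lambda_l(c)=2^{m_l}$.

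The word of $c$ first records $m=m_l$ and a nearest point $y\in A_m$. By (F2), the ball of radius $2^{-l}2^{m/2}/W$ around $y$ has a fixed cover by $e^{O(2^m)}$ sets of $\|\cdot\|_U$-diameter at most $2^{-l}$. The word then records one of these sets that contains $c$. The total length is $O(2^m)$.

In the sum, the levels with $m_l=0$ contribute at most $1$. If $m_l=m\ge1$, minimality gives $2^{-l}<W\delta_{m-1}2^{-(m-1)/2}$. The values $2^{-l}$ satisfying this inequality add up to at most twice its right side. Hence these levels contribute at most $4W2^{(m-1)/2}\delta_{m-1}$. Summing over $m$ and applying (F3) completes the proof. □

To pass from inner products to distances, we use the following identity, valid for every $y$:

$$\|x-c\|^2-\|x-c'\|^2=-2\langle x-y,c-c'\rangle+\|c-y\|^2-\|c'-y\|^2. \tag{4}$$

**Lemma 3.** *In the setting of Lemma 2, let $Y$ be a finite subset of the unit ball with $w(U(Y))\le W$. There is a code on $\mathcal C$ with resolution $3\cdot2^{-l}$ for $\max_{x\in Y}\big|\|x-c\|-\|x-c'\|\big|$, in which $c$ has length $O(\lambda_l(c)+\log|Y|+l)$.*

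*Proof.* Record the word from Lemma 2 for $U(Y)$, a point $y\in Y$ nearest to $c$, and $\lfloor2^l\|c-y\|\rfloor$.

Suppose that $c$ and $c'$ have the same word. Fix $x\in Y$ and put $D=\|x-c\|+\|x-c'\|$, which we may assume is positive. Since $y$ is nearest to both centers, $\|c-y\|+\|c'-y\|\le D$. The triangle inequality then gives $\|x-y\|\le D$. Dividing (4) by $D$ yields

$$\big|\|x-c\|-\|x-c'\|\big|\le2\|c-c'\|_{U(Y)}+\big|\|c-y\|-\|c'-y\|\big|\le3\cdot2^{-l}.\qquad\square$$

### 5.2. General Domains

**Theorem 3.** *Let $W\ge\max\{1,w(\mathcal X)\}$. There is an $\epsilon$-differentially private $k$-means algorithm on $\mathcal X$ with excess loss*

$$O\Big(\frac{kW^2}{\epsilon}\log\big(2+\min\{n,\ d/W^2\}\big)\Big).$$

*The same bound holds for $k$-median if also $W\ge w(U(\mathcal X))$.*

*Proof.* On $\operatorname{conv}\mathcal X$, define the pseudometric

$$\rho_1(c,c')=\max_{x\in\mathcal X}\big|\|x-c\|^z-\|x-c'\|^z\big|\le4\min\{1,\|c-c'\|\}.$$

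Let $\mathcal C$ be a maximal subset with pairwise $\rho_1$-distances greater than $1/n$. It is finite, $w(\mathcal C)\le W$, and $T=\mathcal C^k$ contains a solution of loss at most $\mathsf{OPT}+1$. It suffices to mask $\rho(C,C')=\max_j\rho_1(c_j,c_j')$, which bounds every $|f_x(C)-f_x(C')|$. We apply Lemma 1 with

$$B=5,\qquad l^*=\lceil\log_25n\rceil,\qquad J=\min\big\{l^*+1,\ \lceil2\log_2(2+d/W^2)\rceil\big\},$$

and encode the $k$ centers separately.

*Levels $l<J$ for $k$-means.* Here $\rho_1(c,c')\le2\|c-c'\|_{\mathcal X}+\big|\|c\|^2-\|c'\|^2\big|$. We use Lemma 2 with $U=\mathcal X$ and append $\lfloor2^l\|c\|^2\rfloor$. The resolution is $3\cdot2^{-l}$ and the length is $O(\lambda_l(c)+l)$.

*Levels $l<J$ for $k$-median.* For $y\in\mathcal X$, the points of $\mathcal X$ within distance $r$ of $y$ lie in $y+r\operatorname{conv}U(\mathcal X)$. By (F2), they are covered by $e^{O(W^2)}$ balls of radius $r/4$, and hence by as many balls of radius $r/2$ centered in $\mathcal X$. Iterating from $r=2$ gives a $2^{-l}$-net $Y\subseteq\mathcal X$ with $\log|Y|\lesssim W^2l$. The code of Lemma 3 for $Y$ has resolution $5\cdot2^{-l}$ for $\rho_1$ and length $O(\lambda_l(c)+W^2l)$.

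*Levels $l\ge J$.* We record a nearest point in a Euclidean $2^{-l-1}$-net of the ball. The resolution is $4\cdot2^{-l}$ and the length is $O(dl)$.

By (3), the price is at most a constant times

$$k\Big(J\max_c\sum_l2^{-l}\lambda_l(c)+W^2\sum_ll\,2^{-3l/4}+d\sum_{J\le l\le l^*}l\,2^{-3l/4}\Big).$$

The first two terms in parentheses are $O(JW^2)$ by Lemma 2. The third is zero if $J=l^*+1$, and otherwise it is $O(d2^{-J/2})=O(W^2)$. Theorems 1 and 2 complete the proof. □

**Corollary 1.** *For both objectives, the following excess losses are achievable under $\epsilon$-differential privacy:*

1. *$O(ks\log^2(ed/s)/\epsilon)$ on $S_s$;*
2. *$O(k\log(2N)\log(2n)/\epsilon)$ on any $N$ points in the unit ball of a Hilbert space;*
3. *$O(krp\log(2p/r)/\epsilon)$ on $p\times p$ matrices of rank at most $r\le p$ and Frobenius norm at most $1$.*

*Proof.* For the first claim, $U(S_s)\subseteq\sqrt2K_s$, so (F1) applies. For the second, restrict to the span of the domain and note that $|U(\mathcal X)|\le N^2$. For the third, the elements of $\mathcal X$ and $U(\mathcal X)$ have nuclear norm at most $\sqrt{2r}$, and a Gaussian matrix has expected operator norm $O(\sqrt p)$. □

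### 5.3. High-Dimensional Sparse Data

We now remove the extra factor $\log(ed/s)$. Write $C[i]=(c_1[i],\dots,c_k[i])$ for the $i$-th *column* of a solution.

**Lemma 4.** *For finite $T\subseteq K_s^k$, there is a single map $a$ that masks $\|C[i]-C'[i]\|_\infty$ for each $i\in[d]$, and has price*

$$G(a)\lesssim k\sqrt s\,\big(\log(ed/s)+\log^22k\big).$$

Taking linear combinations of the vectors $u$ shows that $Ra$ masks $\sum_i|p[i]|\,\|C[i]-C'[i]\|_\infty$ whenever $\|p\|_1\le R$. The vector $p$ may depend on $C$.

*Proof.* Use the weights (3) with $J=\lceil2\log_22k\rceil$. For a nonzero column $y$, let $\mu(y)$ be the power of two with $\mu(y)/2<\|y\|_\infty\le\mu(y)$. Let $\nu_m(y)\in\mathbb Z^k$ be $2^my/\mu(y)$ with each entry rounded toward zero.

Define a vector $\phi(y)$ as follows. It has a *size coordinate* equal to $\mu(y)$. Its other coordinates are indexed by triples $(\mu,m,\nu)$ with $0\le m\le m^*$, and equal

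$$\omega_m2^{-m}\mu\cdot\mathbf 1[\mu(y)=\mu,\ \nu_m(y)=\nu].$$

Set $\mu(0)=0$ and $\phi(0)=0$. Choose $m^*$ so that distinct columns occurring in $T$ are at $\ell_\infty$-distance at least $2^{1-m^*}$, and keep only the triples that occur. Finally, let $a(C)=43\,(\phi(C[1]),\dots,\phi(C[d]))$.

*The masking property.* Fix a column $y$ and write $\mu=\mu(y)$. Let $u$ equal $3$ at the size coordinate. If $y\ne0$, let it also equal $-5/\omega_m$ at each $(\mu,m,\nu_m(y))$. All other entries are zero, so $\|u\|_1\le43$. For another column $y'$, with $\mu'=\mu(y')$,

$$\langle u,\phi(y')-\phi(y)\rangle=3(\mu'-\mu)+5\mu\sum_{m\in I}2^{-m}.$$

Here $I$ contains every level if $\mu'\ne\mu$, and otherwise it contains the levels with $\nu_m(y')\ne\nu_m(y)$. We claim that this expression is at least $\Delta=\|y-y'\|_\infty$. Note that $\Delta\le\mu+\mu'$.

- If $\mu'>\mu$, then $\mu'\ge2\mu$, and so $3(\mu'-\mu)\ge\mu+\mu'$.
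- If $\mu'<\mu$, then $0\in I$, and the expression is at least $3\mu'+2\mu$.
- If $\mu'=\mu$ and $\Delta>0$, take the least $m\ge0$ with $2^{1-m}\mu\le\Delta$. Then $m\le m^*$ and $2^{-m}\mu\ge\Delta/4$. Numbers with the same rounding differ by less than $2$, so $m\in I$.

Placing $u/43$ in block $i$ proves the masking property.

*The price.* Give the size coordinate length $1$, and let

$$\ell(\mu,m,\nu)=7+|\log_2(\sqrt s\mu)|+m+\sum_{j:\,\nu[j]\ne0}\log\big(k\,\nu[j]^2\big).$$

In $\sum e^{-\ell}$, the sums over $\mu$, $m$ and $\nu$ contribute factors of at most $4$, $2$ and $(1+\pi^2/(3k))^k\le e^4$. The total is at most $e^{-1}+8e^{-3}<1$, so (2) applies within each block.

By (3), $\|\phi(y)\|_1\lesssim\mu$. The size coordinate and the first three terms of $\ell$ contribute $O(\mu(1+|\log(\sqrt s\mu)|))$ to $\sum_v\phi(y)[v]\,\ell(v)$. For the last term of $\ell$, put $\theta=2^m|y[j]|/\mu$. The pair $(j,m)$ contributes only when $\theta\ge1$, and then it contributes at most

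$$\omega_m2^{-m}\mu\log(k\theta^2)=\omega_m|y[j]|\,\frac{\log(k\theta^2)}{\theta}.$$

Since $\theta$ doubles with each level, the levels $m<J$ contribute $O(J|y[j]|\log2k)$ for each $j$. The levels $m\ge J$ have $\log(k\theta^2)\lesssim m$. Over all $j$, they contribute $O(k\mu\sum_{m\ge J}m2^{-3m/4})=O(k\mu2^{-J/2})=O(\mu)$.

Let $Z_i$ be the variable in (2) for block $i$. Since $\mu$ is within a factor $2$ of the largest $|y[j]|$, we obtain

$$|\langle\xi,a(C)\rangle|\lesssim\sum_{j=1}^k\sum_{i=1}^d|c_j[i]|\Big(\log^22k+\big|\log(\sqrt s\,|c_j[i]|)\big|+Z_i\Big),$$

where zero entries contribute zero. We bound the three terms for each $c\in K_s$. The first sums to at most $\sqrt s\log^22k$.

For the second, $\log x\le x$ gives $t|\log(\sqrt st)|\le\sqrt s\,t^2$ when $t\ge1/\sqrt s$, and $t|\log(\sqrt st)|\le t\log(d/s)+\sqrt s/d$ otherwise. The sum over $i$ is therefore $O(\sqrt s\log(ed/s))$.

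For the third, put $\tau=\log(d/s)$. Uniformly over $c\in K_s$,

$$\sum_i|c[i]|Z_i\le\sqrt s\,\tau+\Big(\sum_i(Z_i-\tau)_+^2\Big)^{1/2}.$$

Since $\mathbb E(Z_i-\tau)_+^2\le2s/d$, the last term has expectation at most $\sqrt{2s}$. □

For the next two theorems, let $\mathcal C\subseteq K_s$ be a finite Euclidean $1/n$-net of $K_s$. Then $T=\mathcal C^k$ contains a solution of loss at most $\mathsf{OPT}+4$.

**Theorem 4.** *There is an $\epsilon$-differentially private $k$-means algorithm on $K_s$, and hence on $S_s$, with excess loss $O\big(k(\kappa+s\log^22k)/\epsilon\big)$.*

*Proof.* Expanding the squares gives

$$|f_x(C)-f_x(C')|\le\max_j\big|\|c_j\|^2-\|c_j'\|^2\big|+2\sum_i|x[i]|\,\|C[i]-C'[i]\|_\infty.$$

For the first term, record the $k$ numbers $\lfloor2^l\|c_j\|^2\rfloor$ at level $l$. This has length $O(kl)$, so Lemma 1 gives a mask of price $O(k)$. The second term is masked by $2\sqrt s$ times the map of Lemma 4. Combine the two masks and apply Theorems 1 and 2. □

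For $k$-median, the gradient of $\|x-c_j\|$ can be dense and varies with $j$. We use exact sparsity to replace all $k$ gradients by one sparse direction.

**Theorem 5.** *There is an $\epsilon$-differentially private $k$-median algorithm on $S_s$ with excess loss $O\big(k(\kappa+s\log^22k+\log^32k)/\epsilon\big)$.*

*Proof.* Let $h(c)\in S_s$ keep the $s$ entries of $c$ of largest magnitude, breaking ties by index. It is a nearest $s$-sparse vector to $c$.

Fix $x\in S_s$ and $C\in T$. Let $c_p$ be a center of $C$ nearest to $x$, and set $y=h(c_p)$. Since $x$ is $s$-sparse, $\|y-c_p\|\le\|x-c_p\|$. Hence $\|x-y\|\le2\|x-c_j\|$ for every $j$. Let $e=(x-y)/\|x-y\|$, or $e=0$ if $x=y$. This vector depends only on $x$ and $C$, and $\|e\|_1\le\sqrt{2s}$.

Given $C'$ and $j$, put $D=\|x-c_j\|+\|x-c_j'\|$. Then $\|x-y\|\le2D$ and $\|c_j-y\|+\|c_j'-y\|\le5D$. Dividing (4) by $D$ when $D>0$, and maximizing over $j$, we get

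$$|f_x(C)-f_x(C')|\le4\sum_i|e[i]|\,\|C[i]-C'[i]\|_\infty+5\rho(C,C'),$$

where

$$\rho(C,C')=\max_{j,p}\big|\|c_j-h(c_p)\|-\|c_j'-h(c_p)\|\big|\le2.$$

The first term has a mask of price $O(k(\kappa+s\log^22k))$ by Lemma 4.

We mask $\rho$ using Lemma 1, which does not require symmetry, with $B=5$ and $J=\lceil2\log_22k\rceil$. At level $l$, first record for each $p$ a point $y_p$ nearest to $h(c_p)$ in a fixed $2^{-l}$-net of $S_s$. This has length $O(k\kappa l)$. The word then continues as follows.

- If $l<J$, append for each $c_j$ the word from Lemma 3 for $Y=\{y_1,\dots,y_k\}$. By (F1), a single $W=O(\sqrt{\log2k})$ works for all such $Y$, so the numbers $\lambda_l(c_j)$ do not depend on $Y$.
- If $l\ge J$, append the $k^2$ numbers $\lfloor2^l\|c_j-y_p\|\rfloor$. This has length $O(k^2l)$.

If $C$ and $C'$ have the same word, then $\big|\|c_j-y_p\|-\|c_j'-y_p\|\big|\le3\cdot2^{-l}$ for all $j$ and $p$. Hence $\rho(C,C')\le5\cdot2^{-l}$. By (3), Lemma 2 and $w(\mathcal C)\lesssim\sqrt\kappa$, the price is at most a constant times

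$$k\kappa+k\log2k+kJ\sqrt{\kappa\log2k}+k^22^{-J/2}\lesssim k(\kappa+\log^32k).$$

Combine the two masks and apply Theorems 1 and 2. □

## 6. Lower Bounds

### 6.1. Optimality for Every Approximation Factor

The next theorem is the standard packing argument (Hardt & Talwar, 2010; Gupta et al., 2010). We include it for completeness.

**Theorem 6.** *Suppose that $\mathcal X$ contains $P\ge(16k)^2$ points at pairwise distance at least $r$, and that $n\ge k\log P/(4\epsilon)$. Every $\epsilon$-differentially private algorithm has expected loss $\Omega(kr^z\log P/\epsilon)$ on some dataset with $\mathsf{OPT}=0$.*

*Proof.* Draw $k$ of the $P$ points independently and uniformly, and take $t=\lfloor\log P/(4\epsilon)\rfloor\ge1$ copies of each. A fixed solution is at distance less than $r/2$ from at most $k$ of the $P$ points. For its loss to be below $(kt/2)(r/2)^z$, at least $k/2$ draws must be among these points. This has probability at most $2^k(k/P)^{k/2}$.

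By group privacy, the output distribution on our dataset is at most $e^{\epsilon kt}\le P^{k/4}$ times that on the empty dataset. So the algorithm achieves such a loss with probability at most $(4k/\sqrt P)^{k/2}\le1/2$. □

Together with (F1) and Theorems 4 and 5, this gives the following answer to Problem 1.

**Corollary 2.** *There is an absolute constant $c>0$ such that the following holds if $\log^32k\le c\log(ed/s)$ and $n\ge k\kappa/\epsilon$. For both objectives on $S_s$ and every $\alpha\ge1$, the optimal $\beta$ in an $\epsilon$-differentially private guarantee $\mathbb E\mathcal L_X\le\alpha\,\mathsf{OPT}+\beta$ is*

$$\Theta\big(ks\log(ed/s)/\epsilon\big).$$

In the much larger range $\log2k\le c\kappa$, the same lower bound shows that Corollary 1 is optimal within a factor $O(\log(ed/s))$.

Gaussian width is also the right parameter for $k$-means on other domains. Let $P(r)$ be the largest size of an $r$-separated subset of $\mathcal X$. Dudley's inequality (Vershynin, 2018) gives $w(\mathcal X)\lesssim1+\int_0^2\sqrt{\log P(r)}\,dr$, and the range $r\le1/d$ contributes $O(1)$ by a volume bound. Suppose that $w(\mathcal X)$ exceeds a large constant times $\log(2d)\sqrt{\log2k}$. Then some $r$ has $r^2\log P(r)\gtrsim w(\mathcal X)^2/\log^22d$ and $P(r)\ge(16k)^2$. For large $n$, Theorem 3 is therefore optimal on every such domain within a factor $O(\log^32d)$.

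### 6.2. $k$-Median on Approximately Sparse Data

The usual model of approximate sparsity is the ball $B_q=\{x:\sum_i|x[i]|^q\le1\}$, with $0<q\le1$. Since $B_q\subseteq K_1$, Theorem 4 gives $k$-means excess loss $O(k(\log2d+\log^22k)/\epsilon)$ on it. No such bound holds for $k$-median.

**Theorem 7.** *For every $q\in(0,1]$ there is $c_q>0$ such that, if $\epsilon n\ge1/c_q$ and $d\ge2n$, every $\epsilon$-differentially private $2$-median algorithm on $B_q$ has excess loss at least*

$$\frac{c_q}{\epsilon}(\epsilon n)^{q/(6-3q)}.$$

We build a base dataset with many optimal solutions, all of which have short, dense centers. A few short vectors then decide which solution is best. Each base point has a coordinate of its own, a device that Karthik & Minzer (2026) also use to relate $k$-median to $k$-means.

*Proof.* We work in $2^{1/q}B_q$, since rescaling changes only $c_q$. For a large integer $m$, set

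$$M=m\lceil m^{2/q-2}\rceil,\qquad t=\lfloor10^{-5}m/\epsilon\rfloor,\qquad n_1=tM/m,\qquad N=\lceil10^3\sqrt M/\epsilon\rceil.$$

For each $v\in\{\pm e_1,\dots,\pm e_M\}$, the base dataset $X_0$ has $N$ points $v+e_f$. Every base point uses a different coordinate $f>M$.

Split $[M]$ into $M/m$ blocks of size $m$. For $\sigma\in\{\pm1\}^M$, let $\sigma_b\in\mathbb R^d$ agree with $\sigma$ on block $b$ and vanish elsewhere. Form $X_\sigma$ by adding to $X_0$ exactly $t$ copies of each $x_b=\sigma_b/\sqrt{mM}$. These $n_1$ added points satisfy $\|x_b\|^2=1/M$, and they lie in $B_q$ because $mM\ge m^{2/q}$.

All the data lie in $Q=\{c:\|c\|_1\le2\}$, so we may assume that the output centers do too. Define

$$R(c)=\sqrt{1/M+\|c\|^2},\qquad\Psi(C)=\mathcal L_{X_0}(C)+n_1\min_jR(c_j),\qquad\Psi^*=\min_{C\in Q^2}\Psi(C).$$

We use the following bounds, valid for $A>0$ and $A^2\ge2y$:

$$A-2|y|/A\le\sqrt{A^2-2y}\le A-y/A. \tag{5}$$

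*Step 1: the shorter center $c$ of a minimizer of $\Psi$ has $\sum_{i\le M}|c[i]|\ge1/4$ and $R(c)\le5/\sqrt M$.*

For $c\in Q$, put $A_v(c)=\sqrt{1+\|c-v\|^2}\in[1,\sqrt{10}]$ and

$$g_v(c)=\sqrt2-A_v(c)=\frac{2\langle v,c\rangle-\|c\|^2}{\sqrt2+A_v(c)}\le\langle v,c\rangle_+-\frac{\|c\|^2}{5}. \tag{6}$$

By (5), $\|v+e_f-c\|\ge A_v(c)-2|c[f]|$. Summing over the base points gives

$$\Psi(C)\ge2\sqrt2MN-N\sum_v\max_jg_v(c_j)-8.$$

The two centers $\pm\frac1M\sum_{i\le M}e_i$ serve every base point at distance $\sqrt{2-1/M}$. Hence $\Psi^*\le2\sqrt2MN-N/\sqrt2+n_1\sqrt{2/M}$. Since $N\ge100(8+n_1\sqrt{2/M})$, a minimizer satisfies

$$\sum_v\max_jg_v(c_j)\ge0.69.$$

For a single center $c$, suppose that $g_v(c)>0$ for exactly $r$ vectors $v$. These vectors are orthogonal, so

$$\sum_vg_v(c)_+\le\frac{2\sqrt r\|c\|-r\|c\|^2}{1+\sqrt2}\le\frac1{1+\sqrt2}<0.42.$$

Each center of a minimizer therefore has $\sum_vg_v(c)_+\ge0.27$. By (6), it has $\sum_{i\le M}|c[i]|\ge1/4$. If $c$ is the shorter center, (6) also gives

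$$0\le\sum_v\max_jg_v(c_j)\le4-2M\|c\|^2/5.$$

Thus $\|c\|^2\le10/M$, and $R(c)\le5/\sqrt M$.

*Step 2: $\mathsf{OPT}(X_\sigma)\le\Psi^*-t/(20\sqrt m)$ for every $\sigma$.*

Negating a coordinate $i\le M$, and permuting the coordinates $f$ accordingly, preserves $X_0$, $Q$ and $\Psi$. So some minimizer has a shorter center $c$ with $\sigma[i]c[i]\ge0$ for all $i\le M$. Assign all the added points to $c$. Since $\|x_b-c\|^2=R(c)^2-2\langle x_b,c\rangle$, inequality (5) and Step 1 give

$$\mathsf{OPT}(X_\sigma)\le\Psi^*-\frac{t}{\sqrt{mM}}\cdot\frac{\sum_{i\le M}|c[i]|}{R(c)}\le\Psi^*-\frac t{20\sqrt m}.$$

*Step 3: a private algorithm misses half of this gain.*

Let $H_\sigma(c)=\sum_b|\langle\sigma_b,c\rangle|/R(c)$. By (5), every $C\in Q^2$ satisfies

$$\mathcal L_{X_\sigma}(C)\ge\Psi^*-\frac{2t}{\sqrt{mM}}\big(H_\sigma(c_1)+H_\sigma(c_2)\big).$$

Thus $\mathcal L_{X_\sigma}(C)-\mathsf{OPT}(X_\sigma)\ge t/(40\sqrt m)$, unless some center has $H_\sigma(c_j)>\sqrt M/160$.

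For fixed $c$ and uniform $\sigma$, the variable $H_\sigma(c)$ is the maximum of $2^{M/m}$ Rademacher sums, each of variance at most $1$. By Hoeffding's inequality, the exceptional event has probability at most $2^{1+M/m}e^{-M/51200}$ for each fixed $C$. By group privacy, the output distribution on $X_\sigma$ is at most $e^{\epsilon n_1}\le e^{M/10^5}$ times that on $X_0$. The product of these two bounds is at most $1/2$ for large $m$. So for some $\sigma$, the expected excess is at least $t/(80\sqrt m)\gtrsim\sqrt m/\epsilon$.

Finally, $|X_\sigma|=2MN+n_1\lesssim m^{3/q-3/2}/\epsilon$, and the construction uses at most $2|X_\sigma|$ coordinates. Taking $m$ as large as $|X_\sigma|\le n$ allows proves the theorem. □

## 7. Conclusions

We have shown that logarithmic dependence on the dimension in private clustering of sparse data requires no multiplicative loss. For moderate $k$, the optimal additive error is $\Theta(ks\log(ed/s)/\epsilon)$ at every approximation factor. The same phenomenon holds, up to logarithms, on domains of small Gaussian width, with an additional condition for $k$-median that cannot simply be dropped. We do not know whether the powers of $\log k$ in Theorems 4 and 5, or the logarithm in Theorem 3, are necessary. The optimal exponent in Theorem 7 also remains open.

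## References

Awasthi, P., Charikar, M., Krishnaswamy, R., and Sinop, A. K. The hardness of approximation of Euclidean k-means. In *SoCG*, 2015.

Balcan, M.-F., Dick, T., Liang, Y., Mou, W., and Zhang, H. Differentially private clustering in high-dimensional Euclidean spaces. In *ICML*, 2017.

Błasiok, J., Bun, M., Nikolov, A., and Steinke, T. Towards instance-optimal private query release. In *SODA*, 2019.

Carl, B. and Stephani, I. *Entropy, Compactness and the Approximation of Operators*. Cambridge University Press, 1990.

Cohen-Addad, V., Larsen, K. G., Saulpic, D., and Schwiegelshohn, C. Towards optimal lower bounds for k-median and k-means coresets. In *STOC*, 2022.

Dupré la Tour, M., Henzinger, M., and Saulpic, D. Making old things new: A unified algorithm for differentially private clustering. arXiv:2406.11649, 2024.

Dwork, C. and Roth, A. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

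Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

Feldman, D., Fiat, A., Kaplan, H., and Nissim, K. Private coresets. In *STOC*, 2009.

Ghazi, B., Kumar, R., and Manurangsi, P. Differentially private clustering: Tight approximation ratios. In *NeurIPS*, 2020.

Ghazi, B., Guzmán, C., Kamath, P., Kumar, R., and Manurangsi, P. Differentially private optimization with sparse gradients. arXiv:2404.10881, 2024.

Gupta, A., Ligett, K., McSherry, F., Roth, A., and Talwar, K. Differentially private combinatorial optimization. In *SODA*, 2010.

Haghifam, M., Steinke, T., and Ullman, J. Private geometric median. arXiv:2406.07407, 2024.

Hardt, M. and Talwar, K. On the geometry of differential privacy. In *STOC*, 2010.

Inaba, M., Katoh, N., and Imai, H. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *SoCG*, 1994.

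Kaplan, H. and Stemmer, U. Differentially private k-means with constant multiplicative error. In *NeurIPS*, 2018.

Karthik C. S. and Minzer, D. Almost optimal lower bounds under almost ETH for approximating Euclidean k-means. arXiv:2611.14892, 2026.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Mahabadi, S., Makarychev, K., Makarychev, Y., and Razenshteyn, I. Nonlinear dimension reduction via outer bi-Lipschitz extensions. In *STOC*, 2018.

Neel, S., Roth, A., and Wu, Z. S. How to use heuristics for differential privacy. In *FOCS*, 2019.

Neel, S., Roth, A., Vietri, G., and Wu, Z. S. Oracle efficient private non-convex optimization. In *ICML*, 2020.

Nikolov, A. Private query release via the Johnson-Lindenstrauss transform. In *SODA*, 2023.

Nikolov, A., Talwar, K., and Zhang, L. The geometry of differential privacy: The sparse and approximate cases. In *STOC*, 2013.

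Talagrand, M. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wang, G., Hu, Z., Muthukumar, V., and Abernethy, J. Adaptive oracle-efficient online learning. In *NeurIPS*, 2022.
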